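# A Counting Proof of the Cover–Shenhar Bound for Sequences with Apparent Markov Structure

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Cover and Shenhar showed that Blackwell's predictor, run separately after each pattern of $k$ bits, has on every binary sequence an expected score at most $3\cdot 2^k/\sqrt n+k/n$ below the empirical $k$th-order Bayes envelope. Their proof quotes the case $k=0$, which contains the difficulty. We give a self-contained proof for the same predictor, with the smaller bound $\sqrt{2^{k+1}/n}+k/n$. The predictor is viewed as drawing tickets from an urn, and the estimate comes from counting what the tickets are worth. No projection, second-order expansion, or tuning parameter is used.**

## I. Introduction

Suppose that the bits of an arbitrary sequence must be guessed one at a time. Cover and Shenhar [1] proved that a randomized predictor can do almost as well, in expectation, as the best table of guesses based on the preceding $k$ bits, even if the table is chosen in hindsight. Our aim is to explain this by counting.

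Begin with $k=0$. Each observed bit is written on a new ticket, and the tickets of each kind are numbered $1,2,3,\ldots$. When the predictor has been right $c$ times, a ticket numbered $i$ is worth $\max\{i-c,0\}$. The predictor guesses the bit on a ticket drawn uniformly, with replacement, from those of positive value. This turns out to be Blackwell's rule.

For example, suppose that the sequence begins $101$ and all three guesses were wrong. There is a zero-ticket worth 1, and there are one-tickets worth 1 and 2.

i) If the next bit is 1, the guess is right with probability $2/3$, and then all three tickets lose a unit. The expected loss is 2. The new ticket is worth 2 after a correct guess and 3 after an error.

ii) If the next bit is 0, the expected loss is 1. The new ticket is worth 1 after a correct guess and 2 after an error.

Either way, the expected loss on the old tickets pays for all but at most one unit of the new ticket. We shall see that this always happens, so the expected total value after $n$ plays is at most $n$. But a predictor that trails the better constant guess by $R$ holds tickets worth $1,2,\ldots,R$. Hence $E[R^2]\le 2n$. The $k$th-order theorem follows by adding over the $2^k$ patterns.

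## II. Preliminaries

Fix $x\in\{0,1\}^\infty$ and integers $n>k\ge0$, and write $a^+=\max\{a,0\}$. The predictor does not know $n$. Its guess $\delta_i$ for $x_i$ may depend on the earlier bits and guesses, and $E$ denotes expectation over all its random choices. As in [1], the first $k$ positions earn nothing, so the expected score is

$$\bar S_n=\frac1n\sum_{i=k+1}^n \Pr\{\delta_i=x_i\}. \tag{1}$$

The case $k=0$ goes back to Robbins [2], Hannan [3], and Blackwell [4]. Cover and Shenhar take from [3] the bound $3/\sqrt n$ for Blackwell's rule and apply it to $2^k$ subsequences. We keep their decomposition. Feder, Merhav, and Gutman [5] obtained the order $\sqrt{2^k/n}$ with a different predictor, and our final summation follows theirs. Lerche and Sarkar [6] and Lerche [7] study Blackwell's rule and its extensions geometrically.

The shortest earlier analysis known to us treats the rule as the *regret matching* of Hart and Mas-Colell [8]; see also [9], and [10, Section 3.1] for a recent account. It takes the sum of the squared positive regrets and bounds its increment by a second-order expansion. It then cancels the linear term by orthogonality and estimates the remainder.

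Our total ticket value is a discrete counterpart of that potential, and the cancellation in our proof is Blackwell's orthogonality condition. Those ideas are not new. The simplification is that the loss on the old tickets can be counted exactly, so both the expansion and the remainder estimate disappear. We have not found this argument in the literature.

Section III defines the envelope, Section IV carries out the count, and Section V proves the theorem. The proofs use no result from the references.

## III. The Goal for the Prediction Score

For $k<i\le n$, call $(x_{i-k},\ldots,x_{i-1})$ the *state* at position $i$. Let $n(z,j)$ be the number of these positions with state $z$ and $x_i=j$, and put $n'(z)=n(z,0)+n(z,1)$. Then $\sum_z n'(z)=n-k$.

The best fixed guess in state $z$ is right $\max_j n(z,j)$ times. The empirical $k$th-order Bayes envelope is therefore

$$P^*=\frac1{n-k}\sum_{z\in\{0,1\}^k}\max_j n(z,j)\le 1. \tag{2}$$

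This is the quantity denoted by $P_c^*(n,\hat\mu,\hat P)$ in [1, (14)].

## IV. Blackwell's Procedure as an Urn ($k=0$)

Suppose that $t\ge1$ plays have produced $n_0$ zeros, $n_1$ ones, and $c$ correct guesses. Put $u=n_1/t-\frac12$ and $v=c/t-\frac12$. Blackwell's procedure [1, (7)] next guesses 1 with probability

$$p=\begin{cases}0,& u\le-|v|,\\ 1,& u\ge|v|\text{ and }u>0,\\ 1/2,& v>|u|,\\ (u-v)/(-2v),& v<-|u|.\end{cases} \tag{3}$$

The first guess is arbitrary.

Give the $i$th occurrence of each symbol a ticket with current value $(i-c)^+$, and call a ticket *live* if its value is positive. Symbol $j$ has

$$h_j=(n_j-c)^+$$

live tickets, worth $1,2,\ldots,h_j$. Let $h=h_0+h_1$. Then

$$h\cdot\Pr\{\text{the next guess is } j\mid\text{past}\}=h_j,\qquad j=0,1. \tag{4}$$

Indeed, $h_1=t(u-v)^+$ and $h_0=t(-u-v)^+$. The four lines of (3) thus have, respectively, $h_1=0$, $h_0=0$, $h=0$, and $p=h_1/h$, and in each case $hp=h_1$. Before the first play $h=0$, so (4) holds there too.

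*Lemma 1:* Apply (3) to any binary sequence of length $N$. Let $M\le N$ be the number of errors, and let $R=\max_j h_j$ at the end. Then

$$E[1+2+\cdots+R]\le E[M]. \tag{5}$$

In particular, $E[R^2]\le 2N$.

*Proof:* Consider one play, conditionally on the past. Let $j$ be the arriving symbol, and let $e$ be 1 if the guess is wrong and 0 otherwise.

A correct guess takes one unit from each of the $h$ live tickets, and an error takes nothing. By (4), the old tickets lose exactly $h_j$ in expectation. The new ticket has number $n_j+1$ and the count of correct guesses becomes $c+1-e$, so this ticket is worth

$$(n_j-c+e)^+\le h_j+e.$$

The expected gain in total value is therefore at most the probability of an error. The total starts at zero, so its final expectation is at most $E[M]$. It includes tickets worth $1,2,\ldots,R$. ∎

## V. The Bound for $k$th-Order Structure

Run a separate copy of (3) for each state $z$. Each copy sees and predicts only the $n'(z)$ bits that arrive in its own state.

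*Theorem 1:* For every $x\in\{0,1\}^\infty$ and all $n>k\ge0$, this procedure satisfies

$$P^*-\bar S_n\le\sqrt{\frac{2^{k+1}}{n}}+\frac kn\le\frac{3\cdot2^k}{\sqrt n}+\frac kn. \tag{6}$$

The last bound is Theorem 1 of [1]. The condition $n>k$ only ensures that the envelope is defined.

*Proof:* Let $C_z$ be the number of correct guesses in state $z$, and put $R_z=(\max_j n(z,j)-C_z)^+$. The subsequence seen in state $z$ is determined by $x$, so Lemma 1 gives $E[R_z^2]\le2n'(z)$. By (1), (2), and the Cauchy–Schwarz inequality,

$$(n-k)P^*-n\bar S_n\le\sum_zE[R_z]\le\Big(2^k\sum_zE[R_z^2]\Big)^{1/2}\le\sqrt{2^{k+1}n}. \tag{7}$$

Add $kP^*\le k$ and divide by $n$. ∎

## VI. Remarks

The following consequences of the count are not needed for Theorem 1.

*Highly predictable sequences.* Lemma 1 charges only for errors. Let $K=2^k$ and $\rho=\sum_zE[R_z]$, and let $L=(n-k)(1-P^*)$ be the number of errors of the best table. By the first inequality in (7), the predictor makes at most $L+\rho$ errors in expectation on positions $k+1,\ldots,n$. Summing (5) over the states gives

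$$\rho^2/K+\rho\le\sum_zE[R_z^2+R_z]\le2(L+\rho).$$

Thus $\rho(\rho-K)\le2KL$, so $\rho\le K+\sqrt{2KL}$ and

$$P^*-\bar S_n\le\sqrt{\frac{2^{k+1}(1-P^*)}{n}}+\frac{2^k+k}{n}. \tag{8}$$

For bits, the squared-regret argument yields the leading term $\sqrt{2^k/n}$, which is smaller than that of (6) by a factor $\sqrt2$. Since $P^*\ge\frac12$, the leading term of (8) is at least as small, and it vanishes as $P^*\to1$.

*Larger alphabets.* With $q$ symbols, put $h=\sum_jh_j$ and guess the symbol on a uniformly drawn live ticket, guessing arbitrarily if there is none. Then (4) holds, and Lemma 1 and its proof are unchanged. Hence (8) and the first bound in (6) hold with $2^k$ replaced by $q^k$ and $2^{k+1}$ by $2q^k$. For $k=0$ the gap is at most $\sqrt{2/n}$, whatever $q$ may be.

Here the absence of a remainder term matters. A correct guess moves $q-1$ regret coordinates, so the usual second-order estimate [10] gives order $\sqrt{q/n}$ for this rule. Rates independent of $q$ are already known for other predictors [11].

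*Using the expected score in the rule.* One may also run (3) with $c$ equal to the sum of the past probabilities of a correct guess. Theorem 1 holds for this version too. Now $c\ge0$ is real, (4) remains valid, and

$$h_j=(n_j-c)^+=\sum_{i=1}^{n_j}\min\{1,(i-c)^+\}.$$

When $j$ arrives, $c$ increases by the probability $s$ of guessing $j$. A ticket worth $g$ loses $\min\{s,g\}\ge s\min\{1,g\}$, so the old tickets lose at least $sh=h_j$. The new ticket is worth at most $h_j+1$. After $N$ plays, therefore, every symbol $j$ satisfies

$$\tfrac12h_j^2=\int_0^{n_j}(y-c)^+\,dy\le\sum_{i=1}^{n_j}(i-c)^+\le N,$$

which is all that (7) requires.

*A related urn.* In Section IV, as long as $h_0$ and $h_1$ are positive, the pair takes the steps of the simple harmonic urn of Crane *et al.* [12], with the arriving bit choosing the direction of rotation. This resemblance suggested the urn description.
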